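# Approximation Resistance of Client Scheduling in Wireless Federated Averaging with Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated learning can serve only some of its clients in each round, and many schedulers inspect the local data to choose them. We ask what such schedulers can guarantee in polynomial time. The setting is federated averaging without server memory, with static channels for a constant fraction of the clients and a model dimension that may grow with the number of clients. The clients form finitely many classes, each with its own dataset size, divergence and energy budget. An explicit convex program defines a loss floor. For every $\gamma>0$, and already for quadratic losses, we prove that it is NP-hard to distinguish two cases. In the first, a fair cyclic schedule reproduces full participation exactly. In the second, every choice of clients, aggregation weights and local epochs has loss at least $1-\gamma$ times the floor, on average over any sufficiently long window. Conversely, a randomized round robin that uses only the sizes, divergences and budgets attains the floor asymptotically on smooth strongly convex losses with Lipschitz Hessians. This holds if the learning rate decays as $n^{-\nu}$ with $0<\nu<1$, or if it is constant and the optimal upload periods are integers. In these cases, unless NP = RP, further knowledge of the data cannot improve the worst-case guarantee by any constant factor, even when a perfect schedule is promised.

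## I. Introduction

Machine learning increasingly relies on data that are produced on mobile devices and are costly or sensitive to move. Federated learning (FL) [2] leaves these data in place: clients train a shared model locally, and a server averages the results. Over a wireless network, channels and batteries allow only some clients to upload in a round. When the local datasets differ, the average over those clients differs from the average over all clients, and the global loss suffers.

Many schedulers try to repair this by looking at the data. The work in [3] ranks clients by channel quality and update norm, while [4], [5] derive sampling probabilities from update norms. Other methods exploit relations between clients, through representative subsets [6], the collective divergence of the scheduled set [7], or determinantal selection [8]. For centralized training, [9] orders the samples so that gradient errors cancel.

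Han et al. [1] posed the complete problem of choosing clients, radio resources and local epochs to minimize the long-run loss under channel and energy limits. They replaced the loss by a one-round upper bound, which describes heterogeneity by a dataset size vector and a data divergence vector, and searched by simulated annealing. Two questions remain. Can the original problem be solved, at least approximately? And how much does an efficient scheduler lose by reducing the data to these two vectors?

Earlier negative results do not answer them. The work in [7] proved NP-hardness of a one-round surrogate, and [10] studied the complexity of availability and deadline constraints. Lower bounds that hold for all sample orders [11] use data for which no good order exists. The closest result known to us is that of Charikar, Newman and Nikolov [12], who showed that zero discrepancy is NP-hard to distinguish from discrepancy of order $\sqrt U$ on $U$ elements. It does not give the sharp constant, so it leaves room for the constant-factor gains that schedulers seek. A related gap for the restricted isometry property is known under the small-set expansion hypothesis [13].

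We show that client scheduling is approximation resistant in the sense of Håstad [14]: an efficient algorithm cannot beat a suitable random choice, even on instances with a perfect solution. There are three contributions.

- We prove a sharp hardness theorem for $U$ vectors of nearly unit length. It is NP-hard to tell whether they split into equal zero-sum groups, or whether no nonnegative combination cancels noticeably better than for the vertices of a regular simplex.
- For federated averaging with a constant fraction of scheduled clients, we deduce that it is NP-hard to beat an explicit loss floor, even when a perfect schedule exists. The scheduler may also choose the aggregation weights and client-specific epochs. One quadratic instance, of dimension about $U$, serves all learning rates.
- We attain this floor, including its constant, by a stratified round robin. The match holds for strongly convex losses with Lipschitz Hessians, under polynomially decaying rates or under constant rates with integer optimal periods.

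The reduction uses Khot's smoothing of Label Cover [17] and the encoding of its constraints in a linear subspace from [18], [19]. We add a soundness argument based on nonnegativity, a replication step that makes the constant sharp, and an analysis of whole training trajectories.

Section II sets up the model, and Section III states the hardness results. Section IV gives the matching scheduler, Section V treats two other objectives, and Section VI concludes. The three theorems are proved in the Appendix.

## II. System Model and Problem Formulation

There are $U$ clients in $J$ classes. Class $j$ has $U_j=\pi_jU$ clients, each with dataset size $D_j$ and divergence bound $\delta_j>0$. We also write $D_i,\delta_i$ for the values of client $i$. Its weight is $w_i=D_i/\sum_{i'}D_{i'}$, and $W_j$ is the total weight of class $j$. The global loss is $F=\sum_iw_iF_i$, with minimizer $\theta^*$ and minimum $F^*$.

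### A. Model Aggregation

In round $n$ the server picks a nonempty set $\mathcal S_n$ of clients and broadcasts $\theta^{n-1}$. Client $i\in\mathcal S_n$ runs $\tau_i^n\ge1$ epochs of batch gradient descent with a prescribed learning rate $\eta_n$, and uploads the result $\theta_i^n$. The server sets

$$\theta^n=\sum_{i\in\mathcal S_n}s_i^n\theta_i^n,\qquad s_i^n\ge0,\qquad\sum_{i\in\mathcal S_n}s_i^n=1. \tag{1}$$

A *policy* specifies all sets, weights and epochs. The rule in [1] is the special case of a common number of epochs and weights proportional to $D_i$.

### B. Model Transmissions and Energy

There are $cU$ static uplink channels, where $0<c<1$. A client of class $j$ needs $g_j$ rounds to collect the energy for one epoch and one upload, where $g_j$ is a positive integer. A policy is *feasible* if it satisfies two constraints:

- **C1:** $1\le|\mathcal S_n|\le cU$ in every round.
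- **C2:** a client of class $j$ uploads at most $\lceil N/g_j\rceil$ times in any $N$ consecutive rounds.

We assume that one epoch and one upload meet the latency limit. Further epochs are free, which only strengthens the lower bounds. The numbers $(c,\pi_j,D_j,\delta_j,g_j)$ form the *profile*. They are rational and stay fixed as $U$ grows.

### C. Problem Formulation

For a window of $N$ rounds after round $n_0$, the problem is

$$\textbf{P1:}\quad\min_{\text{policy}}\ \frac1N\sum_{n=n_0+1}^{n_0+N}\big(F(\theta^n)-F^*\big)\qquad\text{s.t. C1, C2}.$$

The scheduler receives all local losses as input. It can therefore simulate any efficient rule based on gradients, norms, losses or estimated divergences.

## III. Convergence Analysis

### A. Definition and Assumption

**Assumption 1.** Each $F_i$ is convex and $\beta$-smooth.

**Assumption 2.** $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\delta_i$ for all $\theta$.

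**Assumption 3.** Each $F_i$ is $\mu$-strongly convex with an $L_H$-Lipschitz Hessian, and $\|\theta^0-\theta^*\|\le B$.

The first two assumptions are from [1]. The third is needed only for the upper bound. Our hard losses are the *isotropic quadratics*

$$F_i(\theta)=\tfrac1{2\beta}\|\beta\theta-\xi_i\|^2, \tag{2}$$

with rational $\beta$. They also meet the Lipschitz assumption of [1] on a ball containing all iterates.

**Definition 1.** An instance is *$k$-perfect* if the clients split into $k$ groups, each holding a fraction $1/k$ of every class, with the following property. Under size-proportional weights and any common number of epochs, aggregating any one group gives the same model as aggregating all clients.

For $k\ge\max\{1/c,g_1,\dots,g_J\}$, serving these groups in turn is feasible and fair, and partial participation costs nothing.

To define the floor, put $x=\eta\beta\in(0,1)$ and $r=1-x$. For integers $\ell\ge1$ let

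$$\psi_x(\ell)=\frac{\big(\sum_{m=0}^{\ell-1}r^m\big)^2}{\sum_{m=0}^{\ell-1}r^{2m}}=\frac{(1+r)(1-r^\ell)}{(1-r)(1+r^\ell)}.$$

Set $\psi_x(0)=0$ and interpolate linearly between the integers. For an upload rate $p>0$, let

$$\chi_x(p)=1-p\,\psi_x(1/p),\qquad\Phi_x(p)=\frac{\chi_x(p)}{1-\chi_x(p)},$$

and set $\Phi_x(0)=\infty$. The function $\chi_x$ is piecewise linear with breakpoints $1/\ell$, and it vanishes for $p\ge1$.

**Definition 2.** Let $\mathcal P=\{p\in\mathbb R^J:0\le p_j\le1/g_j,\ \sum_j\pi_jp_j\le c\}$ and

$$\Gamma_x(p)=\frac1{2\beta}\sum_{j=1}^J\frac{W_j^2\delta_j^2}{\pi_j}\,\Phi_x(p_j),\qquad\Gamma_x^*=\min_{p\in\mathcal P}\Gamma_x(p). \tag{3}$$

The *floor* is $\Gamma_x^*/U$.

**Lemma 1.**

1. $\Phi_x$ is convex and nonincreasing, and $\Phi_x(p)\le1/p$.
2. For each integer $\ell\ge1$, $\Phi_x(1/\ell)/x$ is nondecreasing in $x$.
3. $\Gamma_x(p)/x^2$ extends continuously to $[0,1]\times(0,\infty)^J$, and $\Gamma_x^*/x^2$ extends to a continuous positive function on $[0,1]$. Moreover, $\min_{p\in\mathcal P}\Gamma_x(p+h\mathbf 1)/\Gamma_x^*\to1$ as $h\downarrow0$, uniformly in $x$.

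*Proof.* Write $r=e^{-2t}$. At integers, $\psi_x(\ell)=\tanh(\ell t)/\tanh t$, so $\psi_x$ is concave and nondecreasing with $\psi_x(1)=1$. Hence $p\psi_x(1/p)$ is concave, nondecreasing and at least $\min\{p,1\}$. This gives part 1.

Next,
$$\frac{\Phi_x(1/\ell)}x=\frac{\ell\coth\ell t-\coth t}{1+r}.$$
The numerator is nonnegative and has derivative $\sinh^{-2}t-\ell^2\sinh^{-2}\ell t\ge0$. As $x$ grows, $t$ increases and $r$ decreases. This gives part 2.

For part 3, note that
$$\chi_x(1/\ell)=\frac{\sum_{0\le m<m'<\ell}(r^m-r^{m'})^2}{\ell\sum_{m<\ell}r^{2m}}.$$
Thus $\Phi_x(1/\ell)/x^2$ is continuous on $[0,1]$, is positive for $\ell\ge2$, and equals $(\ell^2-1)/12$ at $x=0$. Linear interpolation of $\chi_x$ gives joint continuity in $(x,p)$. As $\ell\to\infty$, these functions increase to infinity pointwise, hence uniformly by Dini's theorem. For small $h$, all the minima may therefore be restricted to $p_j\ge p_0$, with $p_0>0$ independent of $x$. Every $p\in\mathcal P$ has some $p_j\le c<1$, which gives positivity. Uniform continuity gives the rest. ∎

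### B. Main Results

**Theorem 1.** Fix an integer $k\ge2$ and $\kappa\in(0,1)$. There is a constant $M_0$ with the following property. From a 3-CNF formula one can compute a polynomially bounded integer $m_0$ and, for any integer $M\ge M_0$, rational vectors $v_1,\dots,v_U\in\mathbb R^U$ with $U=m_0M$. The time is polynomial in the formula size and $M$. The vectors satisfy $\sum_iv_i=0$ and $\|v_i\|^2\le1+\kappa$. Furthermore:

1. If the formula is satisfiable, the vectors split into $k$ groups of equal size, each with sum zero.
2. Otherwise, every $a\in\mathbb R^U$ with $a\ge0$ satisfies

$$\Big\|\sum_ia_iv_i\Big\|^2\ge\|a\|^2-\frac{1+\kappa}U\Big(\sum_ia_i\Big)^2. \tag{4}$$

The proof is in Appendix A.

To interpret (4), let $\sigma$ be a uniformly random permutation. For any vectors $v_i$ with mean $\bar v$, expanding the square gives

$$\mathbb E\Big\|\sum_ia_{\sigma(i)}(v_i-\bar v)\Big\|^2=\frac{\sum_i\|v_i-\bar v\|^2}{U-1}\Big(\|a\|^2-\frac1U\Big(\sum_ia_i\Big)^2\Big). \tag{5}$$

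So in the second case, the best assignment of given weights to the vectors is essentially no better than a random one.

**Theorem 2.** Fix a profile, an integer $k\ge\max\{1/c,g_1,\dots,g_J\}$ and $\gamma\in(0,1)$. There are a constant $T$ and a polynomial-time map from 3-CNF formulas to losses (2) on $\mathbb R^{U+J}$, satisfying Assumptions 1 and 2, such that:

1. If the formula is satisfiable, the instance is $k$-perfect.
2. Otherwise, take any $\eta\in(0,1/\beta)$ and any $N\ge T$ consecutive rounds whose learning rates lie in $[\eta,1/\beta)$. For every starting model and every feasible policy,

$$\frac1N\sum_{n=n_0+1}^{n_0+N}\big(F(\theta^n)-F^*\big)\ge(1-\gamma)\,\frac{\Gamma_{\eta\beta}^*}U. \tag{6}$$

The number $U$ can be required to be a multiple of any given constant.

The proof is in Appendix B.

Neither the instance nor $T$ depends on $\eta$, so (6) applies at every stage of a run with decaying rates. With $\eta_n$ proportional to $n^{-\nu}$ and $0\le\nu<1$, the perfect schedule has loss $\exp(-\Omega(n^{1-\nu}))$, whereas the floor has order $n^{-2\nu}/U$.

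The proof uses C2 only for the evaluated window as a whole. When that window is the entire run, (6) also covers the unlimited energy storage of [1].

## IV. Problem Solution

### A. Continuous Optimization

The upload rates are chosen by solving

$$\textbf{P2:}\quad\min_{p\in\mathcal P}\ \Gamma_x(p).$$

By Lemma 1, P2 is a separable convex program in $J$ variables. For decaying learning rates we use its limit, in which $\Phi_x(1/\ell)/x^2$ becomes $(\ell^2-1)/12$. Apart from the interpolation between integer periods, the limiting rates are proportional to $(D_j\delta_j)^{2/3}$, truncated at $1/g_j$.

### B. Combinatorial Assignment

**Algorithm 1 (stratified round robin).** The input is a rational $p\in\mathcal P$ with positive entries.

1. For class $j$, put $\ell=\lfloor1/p_j\rfloor$ and write $p_j=\alpha/\ell+(1-\alpha)/(\ell+1)$.
2. Shuffle the class uniformly at random, once. Give period $\ell$ to the first fraction $\alpha$, and period $\ell+1$ to the rest. Let $q_i$ be the period of client $i$.
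3. Split each block of period $q$ into $q$ equal cohorts, which upload in turn.
4. A scheduled client runs one epoch and receives the weight $s_i^n=q_iw_i$.

We assume that $U$ makes all cohort sizes integers. Each round schedules $U\sum_j\pi_jp_j$ clients and gives class $j$ the total weight $W_j$. All periods in class $j$ are at least $g_j$, so the policy is feasible.

Shuffled and cyclic participation have been analyzed up to constant factors in [20], [21]. Here we need the exact constant.

**Theorem 3.** Let Assumptions 1–3 hold, and let $\eta_n=\eta_1n^{-\nu}$ with $0<\eta_1\beta<1$ and $0\le\nu<1$. For every $n\ge U^{1/(1-\nu)}$, Algorithm 1 satisfies

$$\mathbb E F(\theta^n)-F^*\le\frac1{2\beta}\sum_{i=1}^Uw_i^2\delta_i^2\,\Phi_{\eta_n\beta}(1/q_i)+O\big(\eta_n^2U^{-3/2}\big). \tag{7}$$

The implied constant depends on the profile, $p,\mu,\beta,L_H,B,\eta_1$ and $\nu$, but not on the dimension.

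The proof is in Appendix C.

### C. Computational Complexity and Optimality

**Corollary 1.** Fix a profile, $k$ as in Theorem 2, $\gamma\in(0,1)$, and rates as in Theorem 3 with rational $\eta_1,\nu$. There is a constant $T$ with the following property. Let $n_0=n_0(U)\ge U^{1/(1-\nu)}$ be polynomially bounded and efficiently computable. Consider P1 with $N=T$, and put $x=\eta_{n_0+T}\beta$.

1. Unless NP = RP, no randomized polynomial-time scheduler has expected value at most $(1-\gamma)\Gamma_x^*/U$ on all sufficiently large $k$-perfect instances (2).
2. Suppose that $\nu>0$, or that $\nu=0$ and P2 has a minimizer with every $1/p_j$ an integer. Then, for a suitable $p$ and all large admissible $U$, Algorithm 1 has expected value at most $(1+\gamma)\Gamma_x^*/U$ on every instance satisfying Assumptions 1–3.

*Proof.* Apply Theorem 2 with $\gamma/4$, and run the supposed scheduler on its instance. If the formula is satisfiable, Markov's inequality shows that the value is below $(1-\gamma/2)\Gamma_x^*/U$ with probability at least $\gamma/2$. Otherwise, every feasible output has value at least $(1-\gamma/4)\Gamma_x^*/U$. The gap is inverse polynomial, so numerical simulation separates the two cases with one-sided error. This proves part 1.

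If all $1/p_j$ are integers, the main term of (7) is $\Gamma_{\eta_n\beta}(p)/U$. In general, the class average of $\chi_x(1/q_i)$ equals $\chi_x(p_j)$, and each $\chi_x(1/q_i)$ is $O(x^2)$. The main term is therefore at most $(1+O(\eta_n^2))\Gamma_{\eta_n\beta}(p)/U$. For $\nu>0$, take a rational $p$ that nearly minimizes the limit of $\Gamma_x(p)/x^2$ at $x=0$. In both cases, Lemma 1(3) gives part 2. ∎

For one class with $c=1/q$, where $q$ is an integer and $g_1\le q$, Algorithm 1 is ordinary federated averaging in a random cyclic order. The floor is then

$$\frac{\delta^2}{2\beta U}\left(q\,\frac{(1-r)(1+r^q)}{(1+r)(1-r^q)}-1\right),\qquad r=1-\eta\beta.$$

## V. Results for Other Objectives

A schedule tailored to one known stopping round can do better at that round than on average. For a single class, this objective also has a sharp threshold.

**Corollary 2.** Consider one class with $c=1/q$ for an integer $q$, with $g_1=1$, and with a constant rate such that $1/q<x=\eta\beta<1$. Let $\|\theta^0-\theta^*\|\le B$ and $N\ge U$. Put $h=\lceil q-1/x\rceil$ and

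$$E_{\rm last}=\frac{\delta^2}{2\beta U}\left(\frac{qx(1-r^{2h})}{1+r}+\frac{qr^{2h}}{q-h}-1\right)>0.$$

For every $\gamma\in(0,1)$, it is NP-hard to distinguish $q$-perfect instances (2) from instances on which every feasible policy has $F(\theta^N)-F^*\ge(1-\gamma)E_{\rm last}$. A data-independent schedule has expected loss at most $(1+o(1))E_{\rm last}$ on every instance (2) satisfying Assumption 2.

*Proof.* Put $C=U/q$ and translate so that $\theta^*=0$. Every policy gives $\beta\theta^N=\Pi\beta\theta^0+\sum_ia_i\xi_i$, where $a\ge0$, $\sum_ia_i=1-\Pi$ and $\Pi\le r^N$. At most $mC$ clients are scheduled in the last $m$ rounds, and they carry weight at least $1-r^m$.

Define a probability vector $b$ with $C$ entries $xr^m/C$ for each $0\le m<h$, followed by entries $r^h/((q-h)C)$. By the choice of $h$, it is nonincreasing and not uniform. Sort $a$ in decreasing order. Summation by parts gives $\langle a,b\rangle\ge\|b\|^2-r^N$, and hence $\|a\|^2\ge\|b\|^2-2r^N$. Since $E_{\rm last}=\delta^2(\|b\|^2-1/U)/(2\beta)$, hardness follows from (4) with $k=q$, $\xi_i=(1-\kappa)\delta v_i$ and small $\kappa$.

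For the upper bound, form $q$ random cohorts and use one epoch with equal weights. Give the last $h$ rounds to distinct cohorts. Going backward, give each earlier round to whichever of the other $q-h$ cohorts is farthest below the target weight $r^h/(q-h)$. Before the weight $xr^m$ is assigned, the deficits sum to $r^m$. The largest is at least $r^m/(q-h)\ge xr^m$, so no target is exceeded. Thus $\|a\|\le\|b\|$, and (5) applies. ∎

Theorem 1 also settles the one-round selection problem, and gives the sharp constant for Euclidean vector balancing.

**Corollary 3.** Fix $\gamma\in(0,1)$ and a rational $c\in(0,1)$. For $U$ vectors of norm at most one, both of the following distinctions are NP-hard.

1. For vectors with sum zero: some $cU$ of them have sum zero, or every convex combination of at most $cU$ of them has squared norm at least $(1-\gamma)(1/c-1)/U$.
2. Some signed sum is zero, or every signed sum has squared norm at least $(1-\gamma)U$.

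Uniform sampling and independent random signs attain the respective bounds with $1+o(1)$ in place of $1-\gamma$.

*Proof.* For part 1, choose $k$ with $ck$ an integer, and use $\|a\|^2\ge1/(cU)$ in (4). For part 2, take $k=2$ and append to every $v_i$ a common rational coordinate in $[U^{-1/2},2U^{-1/2}]$. In the satisfiable case, the two groups give a zero signed sum. Otherwise, a signing with $m$ plus signs has squared norm at least
$$4m-4(1+\kappa)\frac{m^2}U+\frac{(2m-U)^2}U\ge(1-4\kappa)U.$$
Rescaling the vectors proves both parts. The last claim follows from (5) and the orthogonality of independent signs. ∎

## VI. Conclusion

We have found the best polynomial-time guarantee for client scheduling in federated averaging, including its leading constant, under the conditions of Corollary 1. The dataset size vector and the data divergence vector of [1] suffice to attain it. Full access to the data does not improve it, even when a perfect schedule exists.

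These are worst-case results for many clients in high dimension, and they do not rule out gains on particular datasets. They concern the models produced by (1), so server memory, control variates and averaging of past models lie outside their scope. Fading channels and a bounded number of channels are not treated. For a constant learning rate with non-integer optimal periods, our upper and lower bounds need not have the same constant.

## Appendix

### A. Proof of Theorem 1

A Label Cover instance consists of a bipartite graph $(\mathcal A,\mathcal B,\mathcal E)$ in which all vertices of $\mathcal A$ have the same degree, label sets $\Sigma,\Sigma'$, and maps $\sigma_e:\Sigma\to\Sigma'$. A labeling satisfies the edge $e=(u,v)$ if $\sigma_e$ maps the label of $u$ to that of $v$. We use the following consequence of the PCP theorem [15] and parallel repetition [16].

*For every $\epsilon_0>0$ there is a polynomial-time reduction from 3-SAT to Label Cover with label sets of constant size. Satisfiable formulas give instances in which some labeling satisfies every edge. Other formulas give instances in which every labeling satisfies at most a fraction $\epsilon_0$ of the edges.*

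**Lemma 2** (after [17]). For any fixed integer $t$, one may also require the following. For every $u\in\mathcal A$ and all labels $l\ne l'$, a random edge $e$ at $u$ has $\sigma_e(l)=\sigma_e(l')$ with probability at most $1/t$.

*Proof.* Take $\mathcal A^t$ as the left side, with labels $\Sigma^t$. For each position $j$ and each original edge $e=(u_j,v)$, join $(u_1,\dots,u_t)$ to the right vertex $(j;u_1,\dots,v,\dots,u_t)$. The new map applies $\sigma_e$ at position $j$ and keeps all other labels.

A perfect labeling extends coordinatewise. Fixing $j$ and the other $t-1$ vertices partitions the new edges into copies of the original instance, so the bound $\epsilon_0$ is preserved. Two labels that differ at position $j_0$ can collide only when $j=j_0$. ∎

Choose the constants
$$S=2\sqrt k,\qquad\alpha=\frac\kappa{2S},\qquad t=\Big\lceil\frac{4S}\alpha\Big\rceil,\qquad\epsilon_0=\frac{\kappa\alpha}{8S^3}.$$
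Take the instance of Lemma 2, and let $R=|\Sigma|$ be the size of its left label set. The set of *types* is $\mathcal T=\mathcal A\times[k]^\Sigma$, with the uniform distribution. Put $m_0=|\mathcal T|$.

Let $\mathcal K$ be the space of functions on $\mathcal T$ of the form

$$h(u,\omega)=\bar h+\sum_{l\in\Sigma}\phi_{u,l}(\omega_l). \tag{8}$$

Here $\bar h$ is a constant, each $\phi_{u,l}:[k]\to\mathbb R$ has mean zero, and there must exist functions $\phi_{v,l'}$ such that

$$\sum_{l:\,\sigma_e(l)=l'}\phi_{u,l}=\phi_{v,l'}\qquad\text{for all }e=(u,v)\text{ and }l'\in\Sigma'. \tag{9}$$

**Lemma 3.** If the formula is satisfiable, $\mathcal K$ contains the indicators of a partition of $\mathcal T$ into $k$ equal parts. Otherwise, let $f\ge0$ be any function on $\mathcal T$, and let $h$ be its orthogonal projection onto $\mathcal K$. Then

$$\mathbb Eh^2\le(1+\kappa)(\mathbb Ef)^2+4k^{R+1}\,\mathbb E(f-h)^2. \tag{10}$$

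*Proof.* Let $l(\cdot)$ satisfy every edge, and let part $g\in[k]$ be $\{(u,\omega):\omega_{l(u)}=g\}$. Its indicator has the form (8) with $\bar h=1/k$. At each vertex, the function attached to the chosen label is $\mathbf 1_{\{g\}}-1/k$, and all others are zero. Hence (9) holds.

Now let the formula be unsatisfiable. By scaling, assume $\mathbb Ef=1$. Since $\mathcal K$ contains the constants, $\bar h=1$. Write $|\phi|$ for the root mean square on $[k]$. The terms in (8) are independent given $u$, so
$$\mathbb Eh^2=1+\mathbb E_u\sum_l|\phi_{u,l}|^2.$$

Let $d_u=\max_\omega|(f-h)(u,\omega)|$. Then $\mathbb E_ud_u^2\le k^R\,\mathbb E(f-h)^2$. Put $m_{u,l}=-\min\phi_{u,l}\ge0$. Evaluate (8) at a point $\omega$ that minimizes every term. Since $f\ge0$, we get $\sum_lm_{u,l}\le1+d_u$. The function $\phi_{u,l}+m_{u,l}$ is nonnegative with mean $m_{u,l}$, so $|\phi_{u,l}|\le\sqrt k\,m_{u,l}$. Therefore

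$$\sum_l|\phi_{u,l}|\le\sqrt k\,(1+d_u). \tag{11}$$

There are three kinds of vertices $u$.

- If $d_u>1$, then $\sum_l|\phi_{u,l}|^2\le4kd_u^2$.
- If $d_u\le1$ and all $|\phi_{u,l}|<\alpha$, then $\sum_l|\phi_{u,l}|^2\le\alpha S=\kappa/2$.
- Otherwise, call $u$ *heavy*. Then $\sum_l|\phi_{u,l}|\le S$, so $\sum_l|\phi_{u,l}|^2\le S^2$.

It remains to bound the fraction $\varrho$ of heavy vertices. Give each heavy $u$ a label $l$ with $|\phi_{u,l}|\ge\alpha$. Give each $v\in\mathcal B$ a uniformly random label among those with $|\phi_{v,l'}|\ge\alpha/2$, if there are any. Label the remaining vertices arbitrarily.

Fix a heavy $u$ and take a random edge $e=(u,v)$. By Lemma 2, the labels that collide with $l$ have expected total norm at most $S/t\le\alpha/4$. By Markov's inequality and (9), at least half of the edges at $u$ have $|\phi_{v,\sigma_e(l)}|\ge\alpha/2$. Also, (9) gives $\sum_{l'}|\phi_{v,l'}|\le S$, so $v$ chooses among at most $2S/\alpha$ labels.

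The expected fraction of satisfied edges is thus at least $\varrho\alpha/(4S)$. It is at most $\epsilon_0$, so $\varrho S^2\le\kappa/2$. Adding the three contributions proves (10). ∎

To construct the vectors, take $M$ copies of each type, so that $U=m_0M$. In $\mathbb R^U$, let $P$ be the orthogonal projection onto the vectors that are constant on the copies of each type. Let $Q$ be the orthogonal projection onto the copy of $\mathcal K$ inside the range of $P$. Both are rational and can be computed by Gaussian elimination. Choose an integer $\lambda$ with $\lambda^2\ge1+4k^{R+1}$, and let $v_i$ be the columns of

$$V=(I-P)+\lambda(P-Q).$$

Since $(P-Q)_{ii}\le P_{ii}=1/M$, we have $\|v_i\|^2\le1+\lambda^2/M$. This is at most $1+\kappa$ for $M\ge M_0=\lceil\lambda^2/\kappa\rceil$.

The matrix $V$ vanishes on the range of $Q$. This gives $\sum_iv_i=0$ and, by Lemma 3, part 1. For part 2, the projections $I-P$, $P-Q$ and $Q$ have orthogonal ranges, so
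$$\|Va\|^2=\|a\|^2-\|Qa\|^2+(\lambda^2-1)\|Pa-Qa\|^2.$$
Apply (10) to the nonnegative function $f=Pa$ and multiply by $U$:
$$\|Qa\|^2\le\frac{1+\kappa}U\Big(\sum_ia_i\Big)^2+4k^{R+1}\|Pa-Qa\|^2.$$
Substitution proves (4). ∎

### B. Proof of Theorem 2

The weight of a client decays between its uploads. The next lemma bounds how close to constant such a weight can stay.

**Lemma 4.** Let $\rho_2,\dots,\rho_L\in(0,r]$. Suppose that $m$ real sequences $(a_i^n)_{n=1}^L$ satisfy $a_i^n=\rho_na_i^{n-1}$ for all but at most $pmL$ pairs $(i,n)$ with $n\ge2$. Then, for every real $\lambda$,
$$\sum_{i,n}(a_i^n-\lambda)^2\ge\lambda^2mL\,\chi_x(p+1/L).$$

*Proof.* Cut the sequences at the exceptional pairs. This gives $K\le pmL+m$ runs. A run of length $\ell$ is a multiple of a positive sequence $h_0,\dots,h_{\ell-1}$ for which $h_t/r^t$ is nonincreasing. Chebyshev's sum inequality with weights $r^t$, followed by Cauchy–Schwarz, gives
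$$\Big(\sum h_t\Big)\Big(\sum r^{2t}\Big)\le\Big(\sum r^t\Big)\Big(\sum h_tr^t\Big)\le\Big(\sum r^t\Big)\Big(\sum h_t^2\Big)^{1/2}\Big(\sum r^{2t}\Big)^{1/2}.$$
Thus $(\sum h_t)^2\le\psi_x(\ell)\sum h_t^2$. Minimizing over the multiple shows that the run contributes at least $\lambda^2(\ell-\psi_x(\ell))$. By concavity of $\psi_x$, the total is at least
$$\lambda^2\big(mL-K\psi_x(mL/K)\big)=\lambda^2mL\,\chi_x\big(K/(mL)\big).$$
The claim follows because $\chi_x$ is nonincreasing. ∎

**Step 1: the instance.** By Lemma 1(3), choose $T$ so that, for all $x$,

$$\min_{p\in\mathcal P}\Gamma_x\big(p+\tfrac2T\mathbf 1\big)\ge(1-\gamma/2)\Gamma_x^*. \tag{12}$$

A rational $\kappa\in(0,1/2)$ will be fixed in Step 5, in terms of $\gamma$, $T$ and the profile. Choose a rational $\varepsilon>0$ with $2\varepsilon^2\le\kappa\min_j\delta_j^2$. Take $U=m_0M$, where every $\pi_jM$ is an integer at least $M_0$, and $M$ is so large that

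$$\delta_j^2(1+T/\kappa)/U_j\le\varepsilon^2\qquad\text{for all }j. \tag{13}$$

For each class, Theorem 1 supplies $U_j$ vectors $v_i$ from the same formula. Place the classes in orthogonal blocks of coordinates and add one block $\mathbb R^J$. For client $i$ in class $j$, put
$$\xi_i=(1-\kappa)\delta_jv_i\ \oplus\ \varepsilon(e_j-W),\qquad W=(W_1,\dots,W_J).$$
Then $\sum_iw_i\xi_i=0$ and $\|\xi_i\|^2\le(1-\kappa)\delta_j^2+2\varepsilon^2\le\delta_j^2$. Hence Assumption 2 holds, $\theta^*=0$, and $F(\theta)-F^*=\|\beta\theta\|^2/(2\beta)$.

If the formula is satisfiable, unite the $g$-th groups of all classes, for each $g\in[k]$. The size-weighted mean of the $\xi_i$ over each union is zero, so the instance is $k$-perfect.

Assume from now on that the formula is unsatisfiable.

**Step 2: a comparison form.** For $y\in\mathbb R^U$, let $Y_j$ be the sum of its entries in class $j$. Define
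$$\mathrm{Var}_j(y)=\sum_{i\in\text{class }j}y_i^2-\frac{Y_j^2}{U_j},\qquad\mathcal Q(y)=\sum_j\Big[(1-\kappa)^2\delta_j^2\,\mathrm{Var}_j(y)+\varepsilon^2Y_j^2\Big].$$
By (13), $\mathcal Q(y)\ge\frac14\min_j\delta_j^2\,\|y\|^2$.

Let $b\ge0$ have total mass $m$. Apply (4) in each class. Since $w$ is constant on classes and each class has mass at most $m$,

$$\Big\|\sum_ib_i\xi_i\Big\|^2\ge\mathcal Q(b-mw)-\frac{\kappa c_1m^2}U,\qquad c_1=\sum_j\frac{\delta_j^2}{\pi_j}. \tag{14}$$

**Step 3: removing the starting model.** Split the $N$ rounds into pieces of lengths between $T$ and $2T$. Fix one piece and number its rounds $1,\dots,L$. Let $p_jU_jL$ be the number of uploads from class $j$ in this piece.

By (1) and (2), every round has the form
$$\beta\theta^n=\rho_n\beta\theta^{n-1}+\sum_ib_i^n\xi_i.$$
Here $0<\rho_n\le r=1-\eta\beta$, and $b^n\ge0$ is supported on $\mathcal S_n$ with mass $1-\rho_n$. Put $\Pi_1=1$ and $a^1=0$, and for $n\ge2$ set
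$$\Pi_n=\rho_n\Pi_{n-1},\qquad a^n=\rho_na^{n-1}+b^n.$$
Then $\beta\theta^n=\Pi_n\beta\theta^1+\sum_ia_i^n\xi_i$. For $n<n'$, the vector $\Pi_na^{n'}-\Pi_{n'}a^n$ is nonnegative and has mass $\Pi_n-\Pi_{n'}$. So (14) applies to it.

Lagrange's identity states that, for a positive definite form $\mathcal Q$ and any vectors $y^n$,

$$\min_z\sum_n\mathcal Q(y^n+\Pi_nz)=\frac{\sum_{n<n'}\mathcal Q(\Pi_ny^{n'}-\Pi_{n'}y^n)}{\sum_n\Pi_n^2}. \tag{15}$$

First use (15) for the squared Euclidean norm and the vectors $\sum_ia_i^n\xi_i$. Bound each term by (14). Then use (15) for $\mathcal Q$ and $y^n=a^n-(1-\Pi_n)w$. Let $z$ be the minimizer in this second use, and put $\tilde a^n=a^n+\Pi_n(z+w)$. Since $\sum_n\Pi_n^2\ge1$, we obtain

$$\sum_n\|\beta\theta^n\|^2\ge Z-\frac{\kappa c_1}U\sum_{n<n'}(\Pi_n-\Pi_{n'})^2,\qquad Z=\sum_n\mathcal Q(\tilde a^n-w). \tag{16}$$

Note that $\tilde a_i^n=\rho_n\tilde a_i^{n-1}$ whenever $n\ge2$ and $i\notin\mathcal S_n$.

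We next show that the error in (16) is small relative to $Z$, whatever the learning rate. Put $\Delta=\sum_{n=2}^L(1-\rho_n)^2$. Since $0\le\Pi_n-\Pi_{n'}\le\sum_{m=2}^L(1-\rho_m)$, the sum over pairs is at most $L^3\Delta$. On the other hand, for $i\notin\mathcal S_n$,
$$(\tilde a_i^n-w_i)-\rho_n(\tilde a_i^{n-1}-w_i)=-(1-\rho_n)w_i.$$
The squares of the two deviations therefore sum to at least $(1-\rho_n)^2w_i^2/2$. At least $(1-c)U$ clients are absent in each round, and every $w_i$ is of order $1/U$. Hence $Z\ge c_2\Delta/U$, where $c_2>0$ depends only on the profile. It follows that

$$\sum_n\|\beta\theta^n\|^2\ge\big(1-8\kappa T^3c_1/c_2\big)Z. \tag{17}$$

**Step 4: bounding $Z$.** Fix a class $j$ and write $\Phi=\Phi_x(p_j+1/T)\le T$. Let $Y^n$ be the sum of $\tilde a^n-w$ over the class, and let a bar denote the average over the piece. For $\lambda=W_j(1+\Phi)/U_j$,
$$\sum_{i\in\text{class }j}(\tilde a_i^n-\lambda)^2=\mathrm{Var}_j(\tilde a^n-w)+\frac{(Y^n-W_j\Phi)^2}{U_j}.$$
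By Lemma 4 and $L\ge T$, the average of the left side is at least $W_j^2\Phi(1+\Phi)/U_j$. Consequently,
$$U_j\overline{\mathrm{Var}_j}\ \ge\ W_j^2\Phi+2W_j\Phi\,\overline Y-\overline{Y^2}\ \ge\ (1-\kappa)W_j^2\Phi-(1+T/\kappa)\overline{Y^2}.$$
By (13), the last term is absorbed by the term $\varepsilon^2Y_j^2$ of $\mathcal Q$. Summing over the classes gives

$$\frac Z{2\beta L}\ge\frac{(1-\kappa)^3}U\,\Gamma_x\big(p+\tfrac1T\mathbf 1\big). \tag{18}$$

**Step 5: combining the pieces.** Fix $\kappa$ so that $(1-\kappa)^3(1-8\kappa T^3c_1/c_2)\ge1-\gamma/2$. By (17), (18) and the convexity of $\Gamma_x$, the average loss over all $N$ rounds is at least
$$\frac{1-\gamma/2}U\,\Gamma_x\big(\bar p+\tfrac1T\mathbf 1\big),$$
where $\bar p$ is the vector of upload rates over these rounds. Constraints C1 and C2 give $\sum_j\pi_j\bar p_j\le c$ and $\bar p_j\le1/g_j+1/N$. Thus $\bar p\le p'+\frac1T\mathbf 1$ for some $p'\in\mathcal P$. Monotonicity and (12) now prove (6). ∎

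### C. Proof of Theorem 3

Set $s_i^n=0$ for absent clients and put $u^n=s^n-w$. Extend this sequence periodically to all integers, with period $\bar q$ equal to the least common multiple of the $q_i$. The entries of $u^n$ are $O(1/U)$. They sum to zero over each class, and also over each period.

**Lemma 5.** For deterministic vectors $X_{ii'}$ of norm at most one, and any $n,n'$,
$$\mathbb E\Big\|\sum_{i,i'}u_i^nu_{i'}^{n'}X_{ii'}\Big\|^2=O(U^{-2}).$$

*Proof.* Expanding the square gives moments of products of four entries. Each such moment is $O(U^{-4})$.

Suppose that a client index occurs only once. Condition on the shuffled positions of the other indices, and average over its remaining positions. Because each class sum is zero, the moment equals $O(1/U)$ times a sum of at most three moments with one fewer distinct index. Moments with three distinct indices are therefore $O(U^{-5})$, and those with four are $O(U^{-6})$. There are $O(U^m)$ terms with $m$ distinct indices, which proves the bound. ∎

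As in analyses of shuffling [20], we compare the iterates with a periodic trajectory near $\theta^*$. Put
$$\zeta_i=\nabla F_i(\theta^*),\qquad H_i=\nabla^2F_i(\theta^*),\qquad H=\sum_iw_iH_i,\qquad z^n=\sum_iu_i^n\zeta_i.$$
Here $\|\zeta_i\|\le\delta_i$ and $\sum_iw_i\zeta_i=0$. For a fixed rate $\eta$, the periodic solution of $y^n=(I-\eta H)y^{n-1}-\eta z^n$ is

$$y^n(\eta)=-\eta\sum_{m\ge0}(I-\eta H)^mz^{n-m}=\eta\sum_{m=0}^{\bar q-1}G_m(\eta H)z^{n-m}, \tag{19}$$

where $G_m(x)=\dfrac{1-(1-x)^m}{1-(1-x)^{\bar q}}$. The second equality holds because $z^n$ sums to zero over a period. Each $G_m$ is smooth on $[0,1]$, so Lemma 5 gives

$$\|y^n\|_{L^4}=O\Big(\frac\eta{\sqrt U}\Big),\qquad\|\partial_\eta y^n\|_{L^2}=O\Big(\frac1{\sqrt U}\Big),\qquad\Big\|\sum_iu_i^nH_iy^{n-1}\Big\|_{L^2}=O\Big(\frac\eta U\Big). \tag{20}$$

**Tracking.** Round $n$ applies the map $\theta\mapsto\theta-\eta_n\sum_is_i^n\nabla F_i(\theta)$, which is a contraction with factor $1-\mu\eta_n$. By Taylor expansion and (20), it sends $\theta^*+y^{n-1}(\eta_n)$ to $\theta^*+y^n(\eta_n)$, up to an error of $L^2$ norm $O(\eta_n^2/U)$.

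Let $e_n=\|\theta^n-\theta^*-y^n(\eta_n)\|_{L^2}$, with $\eta_0=\eta_1$. Since $|\eta_n-\eta_{n-1}|=O(\eta_n/n)$,
$$e_n\le(1-\mu\eta_n)e_{n-1}+O\Big(\frac{\eta_n^2}U+\frac{\eta_n}{n\sqrt U}\Big).$$
In particular, $e_n=O(1)$ for all $n$. If $n^{1-\nu}\ge U$, the added term is $O(\eta_n^2/U)$ in all rounds between $n/2$ and $n$. Unrolling over these rounds gives
$$e_n=O\big(e^{-\mu\eta_nn/2}\big)+O(\eta_n/U)=O(\eta_n/U).$$

The function $\sqrt{F-F^*}$ is $\sqrt{\beta/2}$-Lipschitz, and $F(\theta^*+y)-F^*\le\frac12y^{\top}Hy+L_H\|y\|^3/6$. With (20), this yields

$$\mathbb EF(\theta^n)-F^*\le\tfrac12\,\mathbb E\big[(y^n)^{\top}Hy^n\big]+O\big(\eta_n^2U^{-3/2}\big),\qquad y^n=y^n(\eta_n). \tag{21}$$

**The main term.** Work in an orthonormal eigenbasis of $H$. Fix a basis vector with eigenvalue $\lambda\le\beta$, and put $x=\eta_n\lambda$. By (19), the corresponding coordinate of $y^n$ is
$$-\frac1\lambda\sum_i(a_i-w_i)\zeta_{i,\lambda},\qquad a=\sum_{m\ge0}x(1-x)^ms^{n-m},$$
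where $\zeta_{i,\lambda}$ is that coordinate of $\zeta_i$.

In a block of period $q$, the weights $a_i$ of the $q$ cohorts are proportional to $1,1-x,\dots,(1-x)^{q-1}$, and their mean is $w_i$. Hence the sum of $(a_i-w_i)^2$ over the block equals the sum of $w_i^2\Phi_x(1/q)$.

The classes are shuffled independently, and $a-w$ sums to zero in each of them. Let $\sigma_{j,\lambda}^2$ be the variance of $\zeta_{i,\lambda}$ within class $j$. By (5), this coordinate contributes
$$\sum_j\frac{U_j}{U_j-1}\,\sigma_{j,\lambda}^2\sum_{i\in\text{class }j}w_i^2\,\frac{\Phi_{\eta_n\lambda}(1/q_i)}{2\lambda}$$
to the main term of (21). By Lemma 1(2), the last fraction is at most $\Phi_{\eta_n\beta}(1/q_i)/(2\beta)$. Over all coordinates, the variances in class $j$ sum to at most $\delta_j^2$. Finally, $U_j/(U_j-1)=1+O(1/U)$. Substituting into (21) proves (7). ∎
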